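# Optimal rates for the data association problem with many splitting targets

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Poisson number of targets, with mean $N$, move as standard Brownian motions in $\mathbb R^d$. Each splits at rate $b/2$ and dies at rate $b/2$, where $0\le b\le N$. Their unlabeled locations are recorded exactly at times $0,1/n,\dots,1$, with no false alarms or missed detections. For a compactly supported, non-degenerate initial distribution, we study the expected proportion of final targets whose track is missed by more than a fixed small tolerance. We prove that its smallest possible value is of order
$$\min\{1,N/\kappa\},\qquad \kappa=\int_{1/n}^1(1+bh)\,h^{-d/2}\,dh,$$
uniformly in $N$, $b$ and $n$. The lower bound holds for all trackers. The upper bound is attained by an online rule that takes quadratic time per frame and uses neither $N$ nor $b$. In dimensions up to three, splitting does not change the order of the error. From dimension four on it helps: when $b=N$, the worst error over all $N$ is of order $1/\log n$ for $d=4$ and $n^{2-d/2}$ for $d\ge5$.

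**AMS subject classifications:** Primary 60G35; secondary 60J80, 62M20.

**Keywords and phrases:** Data association, in-fill asymptotics, multiple target tracking, splitting, branching Brownian motion, optimal rates.

## 1. Introduction

A multiple target tracker receives a sequence of frames, each an unlabeled list of locations, and must decide which locations belong together. This is the *data association* problem. Standard approaches include multiple hypothesis tracking (Reid, 1979), joint probabilistic data association (Fortmann, Bar-Shalom & Scheffe, 1983) and the probability hypothesis density filter (Mahler, 2003). Objects such as storms and cells also split and disappear, so the tracks to be recovered form family trees.

Storlie, Hannig & Lee (2011) asked under what conditions tracks can be estimated consistently as frames become frequent, and at what rate. For the planar model of Storlie, Lee, Hannig & Nychka (2009), they proved that a likelihood estimate is eventually correct, almost surely. Their system of targets stays fixed as the frames are refined, and the children of a split start a positive distance apart. The number of frames required is not quantified.

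This article answers both questions for targets that split and die at equal rates. The number of targets and the splitting rate may grow arbitrarily fast relative to the frame rate, and children start exactly where their parent was.

### 1.1. A first look at the answer

Suppose that there are $N$ targets on average, that each undergoes events at rate $b\le N$, and that frames are $1/n$ apart. The answer is governed by
$$\kappa=\int_{1/n}^1(1+bh)\,h^{-d/2}\,dh. \tag{1}$$
We call $\kappa$ the *tracking capacity*, because the best attainable error is of order $\min\{1,N/\kappa\}$.

The form of (1) reflects how close encounters cluster in time. After a track meets a foreign target, it meets the same target a time $h$ later with weight $h^{-d/2}$. Relatives of that target contribute the additional factor $bh$. The mean number of encounters does not depend on $b$, so stronger clustering leaves more tracks with no encounter at all.

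No search over hypotheses is needed to attain the optimal order. It is enough for each observation to choose a parent at random from the previous frame, with Gaussian weights.

### 1.2. Related work

For targets that do not split, Chertkov et al. (2010) studied the matching of two frames by message passing. Kunisky & Niles-Weed (2022) proved recovery thresholds for the maximum likelihood matching of two frames. They conjectured how long repeated matching keeps track of Brownian particles, and asked whether an offline method does better. At $b=0$ our capacity agrees with the scaling they predicted, although our estimate and our loss differ from theirs.

For splitting targets, the closest work is Barlow & Perkins (1994). It concerns super-Brownian motion, the limit $b=N\to\infty$, observed at all times. They showed that the ancestral paths can be recovered when $d>4$, outlined a proof that they cannot when $d\le3$, and left $d=4$ unresolved. Our subject is the error of the best tracker for finitely many targets and frames, and an algorithm that attains it.

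The linking rule has a history of its own. It is the backward sampling step of particle smoothing (Godsill, Doucet & West, 2004), and similar weights occur in Mahler's filter. The unbiasedness property in Lemma 1 is known in particle smoothing (Del Moral, Doucet & Singh, 2010). The new step is to compare the rule with the same rule run after a group of targets has been deleted. This bounds the accumulated error by the encounters between that group and an *independent* random walk.

Section 2 describes the model and the estimate, Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the appendices.

## 2. The tracking model

### 2.1. Event Model

At time $0$ the targets form a Poisson process on $\mathbb R^d$ with intensity $N\mu$, where $\mu$ is a probability measure. Each target independently splits in two at rate $b/2$ and dies at rate $b/2$. The expected number of targets is therefore $N$ at all times. The *family* of a target consists of that target and its descendants.

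### 2.2. Location Model

Between events, targets move as independent standard Brownian motions. Both children of a split start at the location of the parent. Some coordinates may represent attributes. For example, a planar target with diffusing log-size and log-intensity has $d=4$.

Put $\delta=1/n$ and $t_k=k\delta$. Let $X_k$ be the set of targets alive at time $t_k$, and let $|X_k|$ be their number. We use the same letter for a target and its location. The data are the unlabeled locations in $X_0,\dots,X_n$.

The *track* of $y\in X_n$ is $W(y)=(W_0(y),\dots,W_n(y))$, where $W_k(y)$ is the location of its ancestor at time $t_k$.

### 2.3. The tracking estimate

A *tracker* assigns a sequence $\hat W(y)\in(\mathbb R^d)^{n+1}$ to every $y\in X_n$. It may use all the frames, the model parameters and independent randomization. For a tolerance $\varepsilon>0$, its error is
$$\operatorname{err}(\hat W)=\frac1N\,E\,\#\Big\{y\in X_n:\ \max_{0\le k\le n}|\hat W_k(y)-W_k(y)|>\varepsilon\Big\}.$$
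This number lies in $[0,1]$. A track counts as correct only if it is accurate at every frame. The tolerance forgives harmless mistakes, such as interchanging two siblings just after they split.

Let $p_t$ be the $\mathcal N(0,tI_d)$ density. In *soft linking*, each $y\in X_{k+1}$ independently chooses a parent $x\in X_k$ with probability
$$\frac{p_\delta(y-x)}{\sum_{x'\in X_k}p_\delta(y-x')}. \tag{2}$$
The estimate $\hat W^{\rm soft}(y)$ follows these links backward from $y$. The links between two frames depend on those frames alone and cost $O(|X_k||X_{k+1}|)$ operations.

## 3. Main results: Optimal rates

The results require the following conditions.

**Condition 1.** The targets and the data follow the model of Section 2, with $d\ge1$.

**Condition 2.** The measure $\mu$ has compact support, of diameter greater than $2\varepsilon$.

**Condition 3.** The parameters satisfy $N\ge1$, $0\le b\le N$ and $n\ge2$.

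**Theorem 1.** *Assume Conditions 1–3, and let $\kappa$ be given by (1). There are constants $0<c<C<\infty$, depending only on $d$, $\mu$ and $\varepsilon$, such that*
$$c\,\min\Big\{1,\frac N\kappa\Big\}\ \le\ \inf_{\hat W}\operatorname{err}(\hat W)\ \le\ \operatorname{err}(\hat W^{\rm soft})\ \le\ C\,\min\Big\{1,\frac N\kappa\Big\},$$
*where the infimum is over all trackers.*

Evaluating (1) and using $b\le N$ gives Table 1, from which Corollary 1 follows.

**Table 1.** *Orders of the capacity and of the optimal error.*

| Dimension | Capacity $\kappa$ | Optimal error, capped at 1 |
|---|---|---|
| $d=1$ | $1+b$ | $1$ |
| $d=2$ | $\log n+b$ | $N/\log n$ |
| $d=3$ | $\sqrt n+b$ | $N/\sqrt n$ |
| $d=4$ | $n+b\log n$ | $N/(n+b\log n)$ |
| $d\ge5$ | $n^{d/2-2}(n+b)$ | $Nn^{2-d/2}/(n+b)$ |

**Corollary 1.** *Assume Conditions 1–3, with $d$, $\mu$ and $\varepsilon$ fixed.*

*(i) Along any sequence of parameters $(N,b,n)$, there is a tracker with error tending to zero if and only if $N/\kappa\to0$. In that case soft linking is such a tracker.*

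*(ii) Let $b=N$. The supremum over $N$ of the optimal error is of order $1$ for $d\le3$, of order $1/\log n$ for $d=4$, and of order $n^{2-d/2}$ for $d\ge5$.*

**Remark 1.** Let $d\ge4$. Without splitting, consistency requires $n\gg N^{2/(d-2)}$. With $b=N$ it requires only $n\to\infty$, however many generations pass between two frames. In the plane it requires $\log n\gg N$, whatever the value of $b\le N$.

**Remark 2.** The lower bound applies to the Bayes tracker computed from the whole sequence of frames. For this loss, offline processing and unlimited computation therefore gain at most a constant factor over (2).

**Remark 3.** The restriction on $b$ reflects survival. The population is alive at time $1$ with probability at most $2N/b$, so there is usually nothing to track when $b\gg N$.

**Remark 4.** The upper rates carry over to snapshots of super-Brownian motion started from $\mu$. Fix $n$, let $b=N\to\infty$, and give mass $1/N$ to each target and each track. These measures converge jointly in law to the corresponding marginals of historical Brownian motion (Dawson & Perkins, 1991). Rule (2) is defined and weakly continuous on nonzero measures, so the mass of erroneous tracks is lower semicontinuous. By Fatou's lemma, its mean in the limit is at most $C/\log n$ for $d=4$ and $Cn^{2-d/2}$ for $d\ge5$.

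## 4. Conclusions & further work

We have found the order of the smallest tracking error for Brownian targets that split and die at equal rates. The result holds in every dimension, uniformly in the number of targets, the frame rate and the event rate $b\le N$. A simple rule based on consecutive frames attains it.

Our model is narrower than that of Storlie et al. (2011) in that it has no births or mergers. Reading the frames in reverse order turns splits into mergers and deaths into births, so Theorem 1 also covers that reversed system. It does not cover splitting and merging together.

The upper bound relies on the exact cancellation in Lemma 1, which needs a known motion law and fully observed states. False alarms, missed detections and hidden velocities would require a further idea. We have also not determined the leading constants.

## Appendix A: Technical Lemmas

Constants $c,C$ may change from line to line. They depend only on $d$, $\mu$, $\varepsilon$ and, where it appears, a separation $\theta>0$. We write $P_t$ for the heat semigroup and $\Delta$ for the Laplacian. The letter $\xi$ denotes a Brownian motion, started from $x$ under $E_x$, and $\xi_k=\xi(t_k)$. Let $\mathcal F_k$ be the complete history up to time $t_k$, including the true genealogy.

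We use three standard facts about the family of a single target at $x$; see Athreya & Ney (1972) and Etheridge (2000).

1. *Many-to-one formula.* For $F\ge0$, the expected sum of $F(\text{track of }y)$ over the members $y$ alive at time $t_k$ is $E_xF(\xi_0,\dots,\xi_k)$.

2. *Family size.* The size $Z_t$ at time $t$ satisfies
$$E s^{Z_t}=1-\frac{1-s}{1+bt(1-s)/2},\qquad 0\le s<1+\frac2{bt}. \tag{A1}$$

3. *Hitting probabilities.* The probability $h_t(x)$ of having a member in a Borel set $A$ at time $t$ solves
$$\partial_th=\tfrac12\Delta h-\tfrac b2h^2,\qquad h_0=1_A. \tag{A2}$$
The same equation holds with $h_0=f$ if a member at $w$ is counted independently with probability $f(w)$.

Taking $s=1+1/N$ in (A1) and using $b\le N$ gives $E(1+1/N)^{|X_k|}\le e^2$ for the Poisson initial population. Hence
$$E|X_k|^5\le CN^5. \tag{A3}$$

The first lemma says that estimated tracks obey the same many-to-one formula as true tracks. For $m\le n$ and $F\ge0$, define
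$$S_X(F)=\sum_{x_0\in X_0,\dots,x_m\in X_m}F(x_0,\dots,x_m)\prod_{k=0}^{m-1}\frac{p_\delta(x_{k+1}-x_k)}{\sum_{x\in X_k}p_\delta(x_{k+1}-x)}.$$
This is the sum of $F$ over the soft linking tracks ending in $X_m$, averaged over the random links.

**Lemma 1.** *For any fixed finite initial set $X_0$,*
$$E\,S_X(F)=\sum_{x\in X_0}E_xF(\xi_0,\dots,\xi_m).$$

*Proof.* Given $\mathcal F_{m-1}$, the points of $X_m$ have mean density $\sum_{x\in X_{m-1}}p_\delta(\cdot-x)$. This cancels the last denominator. The sum over $x_m$ thus becomes an integral against $p_\delta(x_m-x_{m-1})\,dx_m$. Repeat for $x_{m-1},\dots,x_1$. ∎

The next lemma shows that splitting makes a family less likely to occupy a small cube. Estimates of this kind for super-Brownian motion appear in Dawson, Iscoe & Perkins (1989).

**Lemma 2.** *There is $K=K(d)\ge8$ with the following property. Let $Q$ be a cube of diameter $\sqrt\delta$ and center $q$, and let $t\ge\delta$. At time $t$, the family of a target at $z$ has on average at most $C\delta^{d/2}p_{Kt}(q-z)$ members in $Q$. The probability that it has a member there satisfies*
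$$h_t(z)\le \frac{C\delta^{d/2}}{1+b\delta}\,p_{Kt}(q-z).$$

*Proof.* The mean is $P_t1_Q(z)$, which gives the first claim. Since $h_t\le P_t1_Q$, the second claim follows when $b\delta\le1$.

Suppose that $b\delta>1$. On a ball of radius $\rho$ and center $w_0$, the function
$$g(w)=\frac{(4d+24)\rho^2}{b(\rho^2-|w-w_0|^2)^2}$$
satisfies $\Delta g\le bg^2$ and tends to infinity at the boundary. By the comparison principle for (A2), $h_s(w_0)\le C/(b\rho^2)$ for all $s$ whenever $\operatorname{dist}(w_0,Q)\ge\rho$.

Take $\rho=\operatorname{dist}(z,Q)/2>0$. On the ball of radius $\rho$ about $z$, the function $h$ is a subsolution of the heat equation, is initially zero, and is at most $C/(b\rho^2)$. Therefore
$$h_\delta(z)\le\frac C{b\rho^2}\,P\Big(\sup_{s\le\delta}|\xi(s)-\xi(0)|\ge\rho\Big)\le\frac C{b\rho^2}e^{-c\rho^2/\delta}.$$
Also $h_\delta\le2/(b\delta)$ everywhere, by (A1). Together these give $h_\delta(z)\le C(b\delta)^{-1}e^{-c|z-q|^2/\delta}$ for all $z$. The inequality $h_t\le P_{t-\delta}h_\delta$ finishes the proof. ∎

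Dimensions two and four need a bound on the probability of having any encounter at all. For $d=4$ we give a quantitative version of the fact that a Brownian path avoids an independent super-Brownian motion (Barlow & Perkins, 1994). The proof uses the test function method of Baras & Pierre (1984).

**Lemma 3.** *Let $r=n^{-1/4}$. Let $B_0$ be a finite set of targets at distance at least $\theta$ from $x$, and let $B_k$ be their descendants at time $t_k$. Let $\xi$ be an independent Brownian motion started from $x$, and put*
$$\pi=P\big(\operatorname{dist}(\xi_{k+1},B_k)\le r\text{ for some }0\le k<n\big).$$
*If $d=2$, then $\pi\le C|B_0|/\log n$. If $d=4$ and $b>0$, then*
$$\pi\le \frac{C|B_0|}{b\log n}+Cn^{-8}.$$

*Proof.* By enlarging $C$, we may assume that $n$ is large.

*The case $d=2$.* Fix $z\in B_0$. Count the members of its family that satisfy the inequality at some frame, while none of their ancestors did so at an earlier frame. By the many-to-one formula, the expected count is the probability that an independent Brownian motion $\xi'$ from $z$ has $|\xi_{k+1}-\xi'_k|\le r$ for some $k$. This is at most
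$$nP(|\xi_1-\xi_0|>r)+P\Big(\inf_{t\le1}|\xi(t)-\xi'(t)|\le2r\Big).$$
The first term is at most $Cne^{-c\sqrt n}$. For the second, consider the time that $\xi-\xi'$ spends within $2r$ of the origin during $[0,2]$. Its mean is at most $Cr^2$. Given a visit before time $1$, its mean is at least $cr^2\log(1/r)$. The second term is thus at most $C/\log n$. Now sum over $z$.

*The case $d=4$.* Let $\sigma$ be the minimum of $1$ and the first time that $|\xi-x|=\theta/2$. Then $E\sigma^{-6}\le C$ and $P(\sigma<18r)\le Cn^{-8}$. Fix a path $\xi$ with $\sigma\ge18r$.

*Step 1: a cutoff around the path.* Define the tubes
$$T(\rho)=\{(t,w):\ |t-s|\le\rho^2\text{ and }|w-\xi(s)|\le\rho\text{ for some }s\in[0,1]\}.$$
Let $\rho_j=2^jr$ for $1\le j\le J$, where $J=\lfloor\frac18\log_2n\rfloor$. Then $\rho_J\le\sqrt r$.

Convolve $1_{T(2\rho_j)}$ with a fixed smooth probability density, rescaled to have support in $\{|t|\le\rho_j^2,\ |w|\le\rho_j\}$. The result $\varphi_j$ takes values in $[0,1]$, equals $1$ on $T(\rho_j)$, and vanishes off $T(3\rho_j)$. It satisfies
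$$|\partial_t\varphi_j|+|\Delta\varphi_j|+|\nabla\varphi_j|^2\le C\rho_j^{-2}.$$
Put
$$\zeta=1-\frac1J\sum_{j=1}^J\varphi_j,\qquad v(t,w)=\sum_{z\in B_0}p_t(w-z).$$

If $(t,w)\in T(3\rho_J)$ and $0\le t<\sigma/2$, then $\operatorname{dist}(w,B_0)\ge\theta/2-3\sqrt r\ge\theta/4$. In particular $\zeta(0,\cdot)=1$ on $B_0$, and there is no encounter with $k=0$. The Cauchy–Schwarz inequality gives
$$|\nabla v|^2/v\le\sum_{z\in B_0}p_t(w-z)|w-z|^2/t^2.$$
Treating $t<\sigma/2$ and $t\ge\sigma/2$ separately, we obtain
$$v+|\nabla v|^2/v\le C|B_0|\sigma^{-3}\quad\text{on }T(3\rho_J)\cap\{0<t\le1\}. \tag{A4}$$

*Step 2: an energy inequality.* Let $A_k$ be the closed ball of radius $r$ about $\xi_{k+1}$. Let $u(t,w)$ be the probability that the family of a target at $w$ at time $t$ has a member in $A_k$ at time $t_k$, for some $k$ with $t<t_k<1$. By (A2), between frames,
$$\partial_tu=-\tfrac12\Delta u+\tfrac b2u^2.$$
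At time $t_k$ the function $u$ jumps only on $A_k$, where $\zeta(t_k,\cdot)=0$. Hence
$$H(t)=\int u\,\zeta^4v\,dw$$
is continuous on $(0,1)$. It vanishes near $1$, and it tends to $\sum_{z\in B_0}u(0,z)$ as $t\downarrow0$.

Since $\partial_tv=\frac12\Delta v$, integration by parts gives, between frames,
$$H'=\int\Big[\tfrac b2u^2\zeta^4v+uv\,(\partial_t-\tfrac12\Delta)\zeta^4-u\,\nabla\zeta^4\cdot\nabla v\Big]dw.$$
Set
$$\Lambda=C\big(|\partial_t\zeta|+|\Delta\zeta|+|\nabla\zeta|^2+|\nabla\zeta||\nabla v|/v\big).$$
For a suitable $C$, the integrand in $H'$ is at least
$$v\big(\tfrac b2u^2\zeta^4-u\zeta^2\Lambda\big)\ge-\frac{v\Lambda^2}{2b}.$$
Consequently,
$$\sum_{z\in B_0}u(0,z)\le\frac1{2b}\int_0^1\!\!\int v\Lambda^2\,dw\,dt. \tag{A5}$$
The left side bounds the encounter probability given $\xi$.

*Step 3: averaging over the path.* The function $\Lambda$ vanishes off $T(3\rho_J)$. At a point of that set, let $j$ be the least index for which the point lies in $T(3\rho_j)$. Summing geometric series and using (A4) gives
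$$v\Lambda^2\le C|B_0|\sigma^{-3}J^{-2}\rho_j^{-4}.$$
The right side of (A5) is therefore at most
$$\frac{C|B_0|}{bJ^2}\,\sigma^{-3}\sum_{j=1}^J\rho_j^{-4}\operatorname{vol}T(3\rho_j). \tag{A6}$$

For $\rho\le1$, cut $[0,1]$ into $\lceil\rho^{-2}\rceil$ equal intervals. The part of $T(\rho)$ generated by one interval lies in a cylinder of height $3\rho^2$. Its radius is $\rho$ plus the oscillation of $\xi$ on that interval. By Brownian scaling and Minkowski's inequality, $\|\operatorname{vol}T(\rho)\|_{L^2}\le C\rho^4$.

By the Cauchy–Schwarz inequality, the mean of (A6) is at most $C|B_0|/(bJ)$. ∎

The last lemma is used for the lower bound. It says that the frames cannot reliably separate the descendants of two nearby targets. Interchanges of nearby pairs also drive the lower bounds of Kunisky & Niles-Weed (2022). Here whole families are interchanged.

**Lemma 4.** *Let $a(y)\in[0,1]$ be a function of the frames and of $y\in X_n$. For $k<n$ and $x\in X_k$, put*
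$$a_k(x)=E\Big[\sum_{y\in X_n\text{ in the family of }x}a(y)\ \Big|\ \mathcal F_k\Big].$$
*There is an absolute constant $c_0>0$ such that $|a_k(x)-a_k(x')|\le1-c_0$ whenever $x,x'\in X_k$ and $|x-x'|\le\sqrt\delta$.*

*Proof.* A family has mean size one. So $a_k(x)$ is the mean of $a$ under a probability law for the future frames and one marked final target. In the first step of this law, the family of $x$ is weighted by its size at $t_{k+1}$, and a uniformly chosen member is marked. All other families evolve as usual. Later steps repeat the construction from the marked target.

It therefore suffices to couple the first steps for $x$ and $x'$ so that, with probability $c_0$, they produce the same frame and the same marked location.

Call a family tree on $[0,\delta]$ *simple* if at most one member alive at time $\delta/2$ has descendants at time $\delta$. The mean number of such members is at most one. An ordinary tree is thus simple with probability at least $1/2$.

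For the weighted tree, put $\beta=b\delta/4$ and $f(s)=Es^{Z_{\delta/2}}$. By (A1), the probability that it is simple is
$$E[Z_\delta;\text{ simple}]=f'(f(0))=\Big(1+\frac\beta{1+\beta}\Big)^{-2}\ge\frac14.$$

Condition on a simple tree that survives. The final locations equal the location of one ancestor at time $\delta/2$, plus independent offsets whose joint law does not depend on the starting point. Moreover, the laws $\mathcal N(x,\frac\delta2I_d)$ and $\mathcal N(x',\frac\delta2I_d)$ can be coupled to agree with probability at least $0.4$.

Now draw one weighted marked tree and one ordinary tree. In the first experiment attach them to $x$ and $x'$ respectively, and in the second attach them to $x'$ and $x$. Keep all other families the same. When both trees are simple, couple their locations as just described. The two outcomes agree with probability at least $c_0=(0.4)^2/8$. ∎

## Appendix B: Propositions

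The first proposition is the main step of the upper bound. It controls how often the descendants of one group are traced back to a distant group.

**Proposition 1.** *Start from a fixed finite set $X_0$. Let $B_0\subset X_0$, and let $\alpha:X_0\to[0,1]$ vanish at all targets within distance less than $\theta$ of $B_0$. Write $|\alpha|=\sum_x\alpha(x)$. For $m\le n$, let $B_m$ be the descendants of $B_0$ in $X_m$, and put*
$$M=E\sum_{y\in B_m}\alpha(\text{ancestor of }y\text{ in }X_0\text{ under soft linking}).$$
*Then*
$$M\le C\sqrt{|\alpha||B_0|}\ \frac{|X_0|+1+b}\kappa .$$

*Proof.* Write $G=\sqrt{|\alpha||B_0|}$. We have $M\le E|B_m|=|B_0|$, and $M\le|\alpha|$ by Lemma 1. Thus
$$M\le G. \tag{B1}$$

*Step 1: deleting a group.* Call the targets in $B_k$ blue, and those in $R_k=X_k\setminus B_k$ red. The two populations are independent. Put
$$U_k(y)=\sum_{x\in R_k}p_\delta(y-x),\qquad V_k(y)=\sum_{x\in B_k}p_\delta(y-x),\qquad \eta_k=\frac{V_k}{U_k+V_k},$$
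with $0/0=0$. Let $S_R$ be defined like $S_X$, but from the red targets alone.

The weight of an entirely red chain $(x_0,\dots,x_m)$ in $S_X$ equals its weight in $S_R$ multiplied by $\prod_k(1-\eta_k(x_{k+1}))$. By Lemma 1, both $S_X(\alpha(x_0))$ and $S_R(\alpha(x_0))$ have mean $|\alpha|$. A chain that ends at a blue target is not entirely red, so
$$M\le E\,S_R\Big(\alpha(x_0)\Big[1-\prod_{k<m}\big(1-\eta_k(x_{k+1})\big)\Big]\Big). \tag{B2}$$
The weights in $S_R$ are independent of the blue population.

For $x\in R_k$, let $\alpha_k(x)\in[0,1]$ be the average of $\alpha$ at the initial point of the soft linking track from $x$, computed from red targets alone. Put
$$U^\alpha_k(y)=\sum_{x\in R_k}\alpha_k(x)p_\delta(y-x)\le U_k(y).$$
By Lemma 1, the measure with mass $\alpha_k(x)$ at each $x\in R_k$ has mean density $\sum_z\alpha(z)p_{t_k}(\cdot-z)$ for $k\ge1$. In particular $E\int U_k^\alpha=|\alpha|$, which also holds for $k=0$.

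Let $A$ be a set determined by the blue population. Condition on that population and integrate out $x_m,\dots,x_{k+1}$ as in Lemma 1. This gives
$$E\,S_R\big(\alpha(x_0)\,(\eta_k1_A)(x_{k+1})\big)=E\int_AU_k^\alpha\,\eta_k\,dy\le E\int_A\sqrt{U^\alpha_kV_k}\,dy. \tag{B3}$$
The inequality holds because $U^\alpha_k\eta_k\le\min\{U_k^\alpha,V_k\}$.

*Step 2: summing over frames.* Bound the bracket in (B2) by $\sum_k\eta_k(x_{k+1})$. By (B3) and independence,
$$M\le\sum_{k<m}\int E\sqrt{U_k^\alpha(y)}\ E\sqrt{V_k(y)}\,dy. \tag{B4}$$
For $k=0$, split the integral according to whether $\operatorname{dist}(y,B_0)\le\theta/2$. The Cauchy–Schwarz inequality bounds this term by $2G\,P(|\xi_1-\xi_0|\ge\theta/2)^{1/2}\le CGn^{-d}$.

Let $k\ge1$ and $t=t_k$. Define $g_\alpha(y)=\sum_z\alpha(z)p_{2Kt}(y-z)$. Define $g_B$ and $g_X$ in the same way, with $\alpha$ replaced by $1_{B_0}$ and by $1$.

Partition $\mathbb R^d$ into cubes $Q$ of diameter $\sqrt\delta$ with centers $q$. Let $Y_Q$ be the sum of $\alpha_k$ over the red targets in $Q$. Subadditivity of the square root gives
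$$\sqrt{U_k^\alpha(y)}\le C\delta^{-d/4}\sum_Qe^{-|q-y|^2/(8\delta)}\sqrt{Y_Q}.$$
We have $E\sqrt{Y_Q}\le\{EY_Q\cdot P(Y_Q>0)\}^{1/2}$, and Lemma 2 bounds both factors. Since $t\ge\delta$ and $K\ge8$, we also have
$$p_{Kt}(q-z)\le Ce^{|q-y|^2/(16\delta)}p_{2Kt}(y-z).$$
Summing over the cubes, and treating $V_k$ in the same way, yields
$$E\sqrt{U_k^\alpha}\le\frac{C\delta^{d/4}}{\sqrt{1+b\delta}}\sqrt{g_\alpha g_X},\qquad E\sqrt{V_k}\le\frac{C\delta^{d/4}}{\sqrt{1+b\delta}}\sqrt{g_Bg_X}.$$

The separation assumption gives $g_\alpha g_B\le CG^2t^{-d}e^{-c\theta^2/t}\le CG^2$. Also $\int g_X=|X_0|$. Hence (B4) becomes
$$M\le CG\Big(\frac{|X_0|}{\kappa_1}+n^{-d}\Big),\qquad\kappa_1=n^{d/2-1}(1+b\delta). \tag{B5}$$

*Step 3: dimensions two and four.* With $r=n^{-1/4}$, bound the bracket in (B2) instead by
$$1\{\operatorname{dist}(x_{k+1},B_k)\le r\text{ for some }k\}+\sum_k\eta_k(x_{k+1})\,1\{\operatorname{dist}(x_{k+1},B_k)>r\}.$$
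By (B3) and the Cauchy–Schwarz inequality, the sum contributes at most
$$nG\,P(|\xi_1-\xi_0|>r)^{1/2}\le CGn^{-d}.$$

For the indicator, condition on the blue population and apply Lemma 1 to the red one. The contribution is at most $\sum_x\alpha(x)\pi(x)$, where $\pi(x)$ is the probability in Lemma 3.

Now use $|\alpha||B_0|\le G|X_0|$. When $d=4$, Lemma 3 also produces the term $C|\alpha|n^{-8}$. Because $M\le|B_0|$, this term may be replaced by $\min\{|B_0|,C|\alpha|n^{-8}\}\le CGn^{-4}$. We obtain
$$M\le CG\Big(\frac{|X_0|}{\kappa_2}+n^{-d}\Big),\qquad
\kappa_2=\begin{cases}\log n,&d=2,\\ b\log n,&d=4,\ b>0.\end{cases} \tag{B6}$$

*Step 4: combining the bounds.* Put $\kappa_2=0$ in the cases not covered by (B6). Evaluating (1) shows that, in every dimension,
$$\kappa\le C\max\{1+b,\ \kappa_1,\ \kappa_2\}\qquad\text{and}\qquad n^{-d}\le(1+b)/\kappa.$$
Apply (B1), (B5) or (B6), according to which term attains the maximum. ∎

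We return to the Poisson initial population. The next proposition bounds the error at a single frame, and retains a small factor when either track has an unlikely past. Let $\mathbf P$ denote the law of $(\xi_0,\dots,\xi_k)$ with $\xi_0\sim\mu$.

**Proposition 2.** *Assume Conditions 1–3 and write $\hat W=\hat W^{\rm soft}$. For $0\le k\le n$ and Borel sets $F_1,F_2\subset(\mathbb R^d)^{k+1}$,*
$$\frac1NE\,\#\Big\{y\in X_n:\ |\hat W_k-W_k|>\frac\varepsilon2,\ \hat W_{0:k}\in F_1,\ W_{0:k}\in F_2\Big\}\le\frac{CN}\kappa\big\{\mathbf P(F_1)\mathbf P(F_2)\big\}^{1/4}.$$

*Proof.* Partition $\mathbb R^d$ into cubes $D$ of diameter $\varepsilon/4$, and fix one of them. For $x\in X_k$, let $\alpha(x)$ be $1_D(x)$ times the conditional probability, given the frames, that the soft linking track from $x$ lies in $F_1$. Let $B$ consist of the targets in $X_k$ that are at distance at least $\varepsilon/4$ from $D$ and whose true track lies in $F_2$.

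Both $\alpha$ and $B$ are $\mathcal F_k$-measurable. Lemma 1 and the many-to-one formula give
$$E|\alpha|\le N\{\mathbf P(F_1)\mathbf P(\xi_k\in D)\}^{1/2},\qquad E|B|\le N\,\mathbf P(F_2).$$

Every target counted in the proposition with $\hat W_k\in D$ descends from $B$. Given the frames, the links before frame $k$ are independent of the links after it. We may therefore apply Proposition 1 from time $t_k$, conditionally on $\mathcal F_k$, with $\theta=\varepsilon/4$.

Put $Y=|X_k|+2N$, so that $|B|\le Y$. The expected number of these targets is at most
$$\frac C\kappa E\big[|\alpha|^{1/2}|B|^{1/2}Y\big]\le\frac C\kappa(E|\alpha|)^{1/2}(E|B|)^{1/4}(EY^5)^{1/4},$$
by Hölder's inequality. By (A3), this is at most
$$\frac{CN^2}\kappa\big\{\mathbf P(F_1)\mathbf P(F_2)\mathbf P(\xi_k\in D)\big\}^{1/4}.$$
Since $\mu$ has compact support, $\sum_D\mathbf P(\xi_k\in D)^{1/4}\le C$ uniformly in $k$. Summing over $D$ completes the proof. ∎

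For the lower bound we count close pairs. The count is a discrete form of the collision local time of Barlow, Evans & Perkins (1991).

By Condition 2 there are sets $D^1,D^2$ of positive $\mu$-measure at distance greater than $2\varepsilon$ from each other. From now on, $R_k$ and $B_k$ denote the descendants in $X_k$ of the initial targets in $D^1$ and $D^2$. They are independent. Let $\mathcal K=\{k:\frac12\le t_k<1\}$, and let
$$L=\sum_{k\in\mathcal K}\#\{(x,x')\in R_k\times B_k:\ |x-x'|\le\sqrt\delta\}.$$
For $y\in R_n$, put
$$I(y)=\sum_{k\in\mathcal K}\#\{x'\in B_k:\ |x'-W_k(y)|\le\sqrt\delta\}.$$
For $y\in B_n$, define $I(y)$ with the two colors interchanged.

**Proposition 3.** *Under Conditions 1–3,*
$$EL\ge cN^2n\delta^{d/2},\qquad E\sum_{y\in R_n\cup B_n}I(y)^2\le CN^2n^2\delta^d(N+\kappa).$$

*Proof.* For $k\in\mathcal K$, the mean densities of $R_k$ and $B_k$ are at least $cN$ on the ball of radius $2$ about the origin. Since $|\mathcal K|\ge n/3$, independence gives the first bound.

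For the second bound it suffices, by symmetry, to treat red targets. By the many-to-one formula, their sum has mean $N\mu(D^1)\,EI(\xi)^2$. Here $\xi$ starts from $\mu(\cdot\mid D^1)$ and is independent of the blue population.

Write $B(s,f)$ for the sum of $f$ over the blue targets at time $s$. Let $\lambda$ be the restriction of $N\mu$ to $D^2$. For $s\le t$,
$$E[B(s,f)B(t,g)]=\lambda(P_sf)\,\lambda(P_tg)+\lambda\big(P_s(fP_{t-s}g)\big)+b\int_0^s\lambda\big(P_u(P_{s-u}f\cdot P_{t-u}g)\big)\,du. \tag{B7}$$
The three terms count pairs from different initial targets, pairs on one line of descent, and pairs whose lines split at a time $u<s$.

Take $s,t\in[\frac12,1)$, $f=p_\delta(\xi(s)-\cdot)$ and $g=p_\delta(\xi(t)-\cdot)$. The mean blue density is at most $CN$ at all times $u\ge\frac14$. The first term of (B7) is therefore at most $CN^2$.

The second term is at most $CNp_{2\delta+t-s}(\xi(t)-\xi(s))$. Its mean over $\xi$ is at most $CN(\delta+t-s)^{-d/2}$.

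In the third term, the integrand is at most $CN$ for $u\le\frac14$. For $u>\frac14$ it is at most $CNp_{2\delta+s+t-2u}(\xi(t)-\xi(s))$, whose mean is at most $CN(\delta+t-u)^{-d/2}$.

With $h=\delta+t-s\le1$, the mean of (B7) is thus at most
$$C\Big(N^2+Nh^{-d/2}+Nb\int_h^2w^{-d/2}\,dw\Big).$$
Each value $h\in\{\delta,2\delta,\dots,1\}$ arises from at most $2n$ ordered pairs of frames. Moreover,
$$\delta\sum_hh^{-d/2}\le C\int_\delta^1w^{-d/2}dw,\qquad \delta\sum_h\int_h^2w^{-d/2}dw\le C\int_\delta^1w^{1-d/2}dw.$$
Finally, $1\{|w|\le\sqrt\delta\}\le C\delta^{d/2}p_\delta(w)$. These estimates give $EI(\xi)^2\le Cn^2\delta^d(N^2+N\kappa)$, as required. ∎

## Appendix C: Proof of Theorem 1

*Upper bound.* Since the error is at most $1$, it suffices to bound it by $CN/\kappa$. We pass from single frames to whole tracks by chaining. For a final target, write $\gamma_k=|\hat W^{\rm soft}_k-W_k|$.

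Choose $m$ with $2^{m-1}\le n<2^m$. For $0\le k\le n$ and $0\le j\le m$, put
$$k_j=2^{m-j}\lfloor k/2^{m-j}\rfloor,\qquad\varepsilon_j=\varepsilon\Big(1-\frac1{j+2}\Big).$$
Then $k_0=0$, $k_m=k$ and $\varepsilon_0=\varepsilon/2$.

Suppose that $\gamma_k>\varepsilon$. Either $\gamma_0>\varepsilon/2$, or there is a $j\ge1$ with $\gamma_{k_j}>\varepsilon_j$ and $\gamma_{k_{j-1}}\le\varepsilon_{j-1}$. In the second case $\gamma_{k_j}>\varepsilon/2$. In addition, one of the two tracks moves by more than
$$\frac{\varepsilon_j-\varepsilon_{j-1}}2=\frac\varepsilon{2(j+1)(j+2)}$$
between frames $k_{j-1}$ and $k_j$.

These two frames are at most $2^{1-j}$ apart in time. Under $\mathbf P$, such a move therefore has probability at most $\pi_j=C\exp(-c2^j/j^4)$. The move is complete by frame $k_j$. So Proposition 2 applies at that frame, with one of $F_1,F_2$ describing the move and the other equal to the whole space.

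There are at most $2^j$ possible pairs $(k_{j-1},k_j)$ at level $j$. Adding the case $\gamma_0>\varepsilon/2$, which Proposition 2 also covers, we get
$$\operatorname{err}(\hat W^{\rm soft})\le\frac{CN}\kappa\Big(1+\sum_{j\ge1}2^{j+1}\pi_j^{1/4}\Big)\le\frac{CN}\kappa.$$

*Lower bound.* Let $\hat W$ be any tracker. Let $a(y)$ be the conditional probability, given the frames, that $\operatorname{dist}(\hat W_0(y),D^2)\le\varepsilon$. A red track is wrong when this event occurs, and a blue track is wrong when it does not. Hence
$$N\operatorname{err}(\hat W)\ge E\Big[\sum_{y\in R_n}a(y)+\sum_{y\in B_n}(1-a(y))\Big]. \tag{C1}$$

Now weight each target by $I(y)$, and condition the contribution of frame $k$ on $\mathcal F_k$. By Lemma 4,
$$E\Big[\sum_{R_n}I\,a+\sum_{B_n}I\,(1-a)\Big]=E\sum_{k\in\mathcal K}\ \sum_{\substack{x\in R_k,\ x'\in B_k\\|x-x'|\le\sqrt\delta}}\big(a_k(x)+1-a_k(x')\big)\ge c_0\,EL.$$

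Apply the Cauchy–Schwarz inequality to the left side. Using $a^2\le a$, $(1-a)^2\le1-a$ and (C1), we obtain
$$c_0^2(EL)^2\le N\operatorname{err}(\hat W)\cdot E\sum_{y\in R_n\cup B_n}I(y)^2.$$
Proposition 3 now yields
$$\operatorname{err}(\hat W)\ge\frac{cN}{N+\kappa}\ge\frac c2\min\Big\{1,\frac N\kappa\Big\}.$$
This completes the proof. ∎
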